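\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sb}{\overline{\mathcal{S}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\title{Regularized EM Algorithms: A Short Proof of the\\ Statistical Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

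\begin{document}
\maketitle

\begin{abstract}
In high dimensions, the EM algorithm is commonly run with a penalized $M$-step.
\citet{yi2015} proved that, under a suitable geometric schedule of penalties, the
iterates approach the true parameter at a linear rate until they reach the
statistical error. We give a self-contained proof of their theorem in little more
than a page. A comparison of function values controls the population gradient, one
inequality yields both the cone condition and the error of an iteration, and the
induction reduces to the update rule of the penalty. The argument needs fewer
hypotheses and gives a smaller constant. In particular, the true parameter may lie
on the boundary of the parameter space, as sparse nonnegative vectors and low-rank
positive semidefinite matrices do.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the main theorem of \citet{yi2015}, a general
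convergence guarantee for regularized EM in high-dimensional latent variable models.
The difficulty in that theorem is that each $M$-step is perturbed in two ways. Sampling
noise is small in the dual norm of the regularizer. The bias caused by conditioning on
an inexact parameter is small in a different norm, and it changes with the iteration.
A single penalty has to absorb both.

Our contribution is the proof. We keep the original plan of analyzing one iteration
and then inducting, and we simplify it in three places.
\begin{enumerate}
\item The original proof bounds the bias by quoting a contraction theorem for the
population EM operator, deducing that the population update is an interior stationary
point, and using smoothness in the form of a Lipschitz bound on the gradient. We only
ask how much the population objective can increase. This uses the hypotheses exactly
as they are stated, and the two assumptions that served to produce an interior point
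are no longer needed.
\item The original proof uses the optimality of the $M$-step twice, first to place
the error in a cone and then to bound it, with a comparison of norms on the cone in
between. We use optimality once. The resulting inequality \eqref{eq:key} factors, so
that its sign gives the cone condition and its size gives the error bound.
\item The original induction carries explicit geometric sums through each of its
checks. The asserted bound is a fixed multiple of the current penalty, so we induct on
that statement, and no sum has to be manipulated.
\end{enumerate}
The only outside facts we use are elementary properties of concave functions, the
first-order condition for a maximum over a convex set, and monotone convergence.

\subsection*{Background and Related Work}

EM is due in its general form to \citet{dempster1977}. \citet{balakrishnan2017}
obtained local statistical guarantees from the contraction of the population operator.
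\citet{wang2014} reached high dimensions by truncation, and \citet{yi2015} did so by
regularization. The algorithm, the five conditions and the theorem below all come from
the latter paper. Its recursion for the penalty reappears in work on particular
mixture models \citep{zhang2020,wang2023}; see also \citet{cai2019}, and
\citet{li2022} for Markov-switching autoregressions. These papers work under
model-specific hypotheses, and we know of no earlier simplification of the general
theorem.

Several of our ingredients are borrowed. Inequality \eqref{eq:vi} is the computation
behind Theorem~1 in the arXiv version of \citet{balakrishnan2017}; we retain a term
that is discarded there. Bounding the gradient of a smooth function by its optimality
gap is a standard device \citep[Section~2.1]{nesterov2004}. Our use of
decomposability follows \citet{negahban2012}, and keeping the curvature and the
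off-support error in the same inequality is familiar from the Lasso
\citep{bickel2009}. For unregularized EM, \citet{wu2016} also argue through function
values. They assume a bound on the population gradient at the true parameter, whereas
here such a bound has to be derived.

\medskip
\noindent{\bf Notation:} We fix an inner product $\ip{\cdot}{\cdot}$ on $\RR^p$ and a
norm $\|\cdot\|$, not necessarily Euclidean, in which errors are measured. Its dual is
$\|\cdot\|_*$, and $\alpha:=\sup_{u\ne0}\|u\|_*/\|u\|$, so that
$\ip{v}{u}\le\alpha\|v\|\|u\|$. The dual of a norm $\cR$ is $\cR^*$. Gradients of
$Q(\cdot|\cdot)$ are taken in the first argument. Numbered items of \citet{yi2015}
refer to the arXiv version.

Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:theory} states the
conditions and the theorem. Section~\ref{sec:app} gives a consequence for constrained
models. The whole proof is in Section~\ref{sec:proof}. The appendix, which the proof
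does not use, discusses non-Euclidean norms.

\section{Regularized EM Algorithm}\label{sec:alg}

Let $(Y,Z)$ have density $f_{\beta^*}$ from a family indexed by
$\Omega\subseteq\RR^p$, where only $Y$ is observed. For i.i.d.\ observations
$y_1,\dots,y_m$, put
\[
Q_m(\beta'|\beta):=\frac1m\sum_{i=1}^m
\EE_\beta\big[\log f_{\beta'}(y_i,Z)\,\big|\,Y=y_i\big],
\qquad
Q(\beta'|\beta):=\EE\,Q_m(\beta'|\beta),
\]
and let $\cM(\beta)$ maximize $Q(\cdot|\beta)$ over $\Omega$. Regularized EM with
resampling \citep[Algorithm~2]{yi2015} divides $n$ observations into $T$ batches of
size $m=n/T$. From fixed inputs $\beta^{(0)},\lambda_0,\kappa,\Delta$ it computes, for
$t=1,\dots,T$,
\begin{equation}\label{eq:alg}
\lambda_t=\kappa\lambda_{t-1}+\Delta,
\qquad
\beta^{(t)}\in\arg\max_{\beta'\in\Omega}
\Big\{Q_m^{(t)}(\beta'|\beta^{(t-1)})-\lambda_t\cR(\beta')\Big\}.
\end{equation}
Here $\cR$ is a norm and $Q_m^{(t)}$ is built from batch $t$.

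As in the original analysis, $\Omega$ is convex, the functions $Q_m(\cdot|\beta)$ and
$Q(\cdot|\beta)$ are concave and differentiable, and the maxima above are attained.
(\citet{yi2015} use concavity in their (6.3), and convexity of $\Omega$ through the
contraction theorem they quote.) We call a vector $u$ \emph{feasible} if
$\beta^*+u\in\Omega$.

\section{Computational and Statistical Guarantees}\label{sec:theory}

\subsection{Framework}

\subsubsection{Decomposable Regularizers}

Fix subspaces $\cS\subseteq\Sb$ of $\RR^p$ with $\Sb\ne\{0\}$.

\begin{definition}[Decomposability and compatibility]
The norm $\cR$ is \emph{decomposable} with respect to $(\cS,\Sb)$ if
$\cR(u+v)=\cR(u)+\cR(v)$ whenever $u\in\cS$ and $v\in\Sb^\perp$. Its
\emph{compatibility constant} is $\Psi:=\sup_{0\ne u\in\Sb}\cR(u)/\|u\|$.
\end{definition}

Let $u_{\Sb}$ and $u_{\Sb^\perp}$ be the projections (nearest points in $\|\cdot\|$)
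of $u$ onto $\Sb$ and $\Sb^\perp$. The framework presupposes that
\begin{equation}\label{eq:split}
u=u_{\Sb}+u_{\Sb^\perp}.
\end{equation}
This is automatic for the Euclidean and Frobenius norms. \citet{yi2015} use it in the
display after their (6.5), and the appendix shows that their theorem is false without
it. Since $0\in\Sb^\perp$, we have $\|u_{\Sb}\|=\|u-u_{\Sb^\perp}\|\le\|u\|$, and so
\begin{equation}\label{eq:compat}
\cR(u_{\Sb})\le\Psi\|u\|.
\end{equation}

\subsubsection{Conditions on $Q(\cdot|\cdot)$}

Let $r,\gamma,\mu,\tau>0$ and $\cB:=\{\beta\in\Omega:\|\beta-\beta^*\|\le r\}$.

\begin{condition}[Self consistency]\label{c:self}
The point $\beta^*$ maximizes $Q(\cdot|\beta^*)$ over $\Omega$.
\end{condition}

\begin{condition}[Strong concavity and smoothness]\label{c:smooth}
For all $\beta_1,\beta_2\in\Omega$, the quantity
\[
Q(\beta_1|\beta)+\ip{\nabla Q(\beta_1|\beta)}{\beta_2-\beta_1}-Q(\beta_2|\beta)
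\]
is at least $\frac\gamma2\|\beta_2-\beta_1\|^2$ when $\beta=\beta^*$, and at most
$\frac\mu2\|\beta_2-\beta_1\|^2$ for every $\beta\in\cB$.
\end{condition}

Comparing the two bounds at $\beta=\beta^*$ shows that $\gamma\le\mu$.

\begin{condition}[Gradient stability]\label{c:stab}
For every $\beta\in\cB$,
\[
\|\nabla Q(\cM(\beta)|\beta)-\nabla Q(\cM(\beta)|\beta^*)\|\le\tau\|\beta-\beta^*\|.
\]
\end{condition}

\subsubsection{Conditions on $Q_m(\cdot|\cdot)$}

Let $\gamma_m>0$, $\Delta_m\ge0$ and $\delta\in(0,1)$. Define the cone
\[
\cC:=\big\{u:\ \cR(u_{\Sb^\perp})\le2\cR(u_{\Sb})+2\Psi\|u\|\big\}
\]
and, for feasible $u$, the remainder
\[
D_m(u|\beta):=Q_m(\beta^*|\beta)+\ip{\nabla Q_m(\beta^*|\beta)}{u}-Q_m(\beta^*+u|\beta).
\]
By concavity, $D_m(u|\beta)\ge0$.

\begin{condition}[Restricted strong concavity]\label{c:rsc}
For each fixed $\beta\in\cB$, with probability at least $1-\delta/(2T)$,
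\begin{equation}\label{eq:rsc}
D_m(u|\beta)\ge\frac{\gamma_m}{2}\|u\|^2\quad\text{for all feasible }u\in\cC.
\end{equation}
\end{condition}

\begin{condition}[Statistical error]\label{c:stat}
For each fixed $\beta\in\cB$, with probability at least $1-\delta/(2T)$,
\begin{equation}\label{eq:stat}
\cR^*\big(\nabla Q_m(\beta^*|\beta)-\nabla Q(\beta^*|\beta)\big)\le\Delta_m.
\end{equation}
\end{condition}

\subsection{Main Result}

\begin{theorem}[{\citealp[Theorem~3.3]{yi2015}}]\label{thm:main}
Let $\beta^*\in\cS$, let $\cR$ be decomposable with respect to $(\cS,\Sb)$, and let
$\Omega$ contain the ball of radius $r$ about $\beta^*$. Assume
Conditions~\ref{c:self}--\ref{c:stat}, together with
\[
\tau<\gamma,\qquad
\kappa^*:=\frac{5\alpha\mu\tau}{\gamma\gamma_m}\le\frac34,\qquad
\Delta_m\le\overline\Delta:=\frac{r\gamma_m}{60\Psi}.
\]
Run \eqref{eq:alg} with any $\beta^{(0)}\in\cB$, $\kappa\in[\kappa^*,3/4]$ and
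$\Delta\in[3\Delta_m,3\overline\Delta]$, and with
$\lambda_0=\frac{\gamma_m}{5\Psi}\|\beta^{(0)}-\beta^*\|$. Then, with probability at
least $1-\delta$,
\begin{equation}\label{eq:main}
\|\beta^{(t)}-\beta^*\|\le\kappa^t\|\beta^{(0)}-\beta^*\|
+\frac{5}{\gamma_m}\,\frac{1-\kappa^t}{1-\kappa}\,\Psi\Delta
\qquad\text{for all }t=1,\dots,T.
\end{equation}
\end{theorem}

\begin{proof}
The proof occupies Section~\ref{sec:proof}.
\end{proof}

Ties in \eqref{eq:alg} may be broken by any measurable rule that does not look at
later batches, with one trivial exception. If $\Delta=0$ and $\beta^{(0)}=\beta^*$,
then every $\lambda_t$ is zero and $\Delta_m=0$. In that case \eqref{eq:stat},
Condition~\ref{c:self} and concavity make $\beta^*$ a maximizer at each step, and the
theorem refers to that maximizer. In every other case $\lambda_t>0$ for $t\ge1$, which
we assume from now on.

\begin{remark}[What the proof gives in addition]\label{rem:more}
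We obtain \eqref{eq:main} with its right side multiplied by $4/5$. We do not use the
hypothesis $\tau<\gamma$. The hypothesis that $\Omega$ contains a ball enters only
through the much weaker statement that Condition~\ref{c:rsc} is not vacuous:
\begin{equation}\label{eq:nonvac}
\cC\text{ contains a nonzero feasible vector.}
\end{equation}
When $\Omega$ contains the ball, any nonzero $u\in\Sb$ with $\|u\|\le r$ is such a
vector.
\end{remark}

\section{Applications to Example Models}\label{sec:app}

\citet[Section~4]{yi2015} apply the theorem to Gaussian mixtures, mixed linear
regression and regression with missing covariates, always with $\Omega=\RR^p$.
Remark~\ref{rem:more} allows constraints to be added to the first two models. These
are $Y=Z\beta^*+W$ and $Y=Z\ip{X}{\beta^*}+W$, where $Z$ is a uniform random sign, $X$
is an observed standard Gaussian vector or matrix, and $W$ is isotropic Gaussian
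noise. After the customary rescaling by the noise variance, both have
$\nabla^2Q(\cdot|\beta)=-I$ for every $\beta$.

\begin{corollary}[Conic constraints]
In either model, suppose that the hypotheses of Theorem~\ref{thm:main} hold with
$\Omega=\RR^p$ and that $\beta^*\ne0$. Let $K$ be a closed convex cone containing
$\beta^*$ and $\beta^{(0)}$. Then the conclusion also holds when every $M$-step is
restricted to $K$.
\end{corollary}

\begin{proof}
The objectives tend to $-\infty$ at infinity, so their maxima over $K$ are attained.
Conditions~\ref{c:self}, \ref{c:smooth}, \ref{c:rsc} and \ref{c:stat} pass from
$\RR^p$ to $K$. So does Condition~\ref{c:stab}, although $\cM$ changes, because
$\nabla Q(\beta'|\beta)-\nabla Q(\beta'|\beta^*)$ does not depend on $\beta'$.
Finally, $u=\beta^*$ verifies \eqref{eq:nonvac}.
\end{proof}

Examples are sparse vectors in the nonnegative orthant and low-rank matrices in the
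positive semidefinite cone. In both, $\beta^*$ is a boundary point.

\section{Proof of Main Result}\label{sec:proof}

In the two lemmas we fix $\beta\in\cB$ and write
$h:=\alpha\tau\|\beta-\beta^*\|/\gamma$. The first lemma bounds the bias. The
population objective can rise by at most $\mu h^2/2$ above its value at $\beta^*$, and
a smooth function with so little room to rise cannot have a large slope.

\begin{lemma}[Population slope]\label{lem:pop}
Every feasible $u$ with $\|u\|>h$ satisfies
$\ip{\nabla Q(\beta^*|\beta)}{u}\le\mu h\|u\|$.
\end{lemma}

\begin{proof}
If $h=0$, then $\beta=\beta^*$ and this is the first-order condition at $\beta^*$.
Otherwise put $q=Q(\cdot|\beta)$, $q_*=Q(\cdot|\beta^*)$, $M=\cM(\beta)$,
$w=M-\beta^*$ and $d=\|w\|$. Strong concavity and the optimality of $\beta^*$ give
$\ip{\nabla q_*(M)}{w}\le\ip{\nabla q_*(\beta^*)}{w}-\gamma d^2\le-\gamma d^2$.
Hence, by the optimality of $M$ and Condition~\ref{c:stab},
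\begin{equation}\label{eq:vi}
0\le\ip{\nabla q(M)}{w}\le\ip{\nabla q_*(M)}{w}+\gamma hd\le\gamma d(h-d).
\end{equation}
The last expression is nonnegative, so it is at most $\mu d(h-d)$. Smoothness at $M$
now gives
\begin{equation}\label{eq:gap}
\max_\Omega q-q(\beta^*)\le\ip{\nabla q(M)}{w}+\frac\mu2d^2
\le\mu dh-\frac\mu2d^2\le\frac\mu2h^2.
\end{equation}
The vector $v=hu/\|u\|$ is feasible because $\Omega$ is convex. By smoothness at
$\beta^*$ and \eqref{eq:gap},
\[
\ip{\nabla q(\beta^*)}{v}\le q(\beta^*+v)-q(\beta^*)+\frac\mu2h^2\le\mu h^2.
\]
Multiply by $\|u\|/h$.
\end{proof}

\begin{lemma}[One iteration]\label{lem:step}
Suppose that a batch satisfies \eqref{eq:rsc} and \eqref{eq:stat} at $\beta$, and that
$\lambda>0$ satisfies $\mu h\le(\lambda-3\Delta_m)\Psi$. If $\beta^*+u$ maximizes
$Q_m(\cdot|\beta)-\lambda\cR$ over $\Omega$, then $\|u\|\le4\Psi\lambda/\gamma_m$.
\end{lemma}

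\begin{proof}
Suppose first that $\|u\|>h$. Put $a=\Psi\|u\|$ and $b=\cR(u_{\Sb^\perp})$. By
\eqref{eq:split} and \eqref{eq:compat} we have $\cR(u)\le a+b$, and decomposability
gives $\cR(\beta^*+u)\ge\cR(\beta^*+u_{\Sb^\perp})-a=\cR(\beta^*)+b-a$. Compare the
penalized objective at $\beta^*+u$ and at $\beta^*$, and then apply \eqref{eq:stat}
and Lemma~\ref{lem:pop}:
\begin{equation}\label{eq:key}
\begin{aligned}
0\le D_m(u|\beta)
&\le\ip{\nabla Q_m(\beta^*|\beta)}{u}+\lambda(a-b)\\
&\le\Delta_m(a+b)+(\lambda-3\Delta_m)a+\lambda(a-b)
=(\lambda-\Delta_m)(2a-b).
\end{aligned}
\end{equation}
Since $\lambda-\Delta_m\ge2\lambda/3>0$, this forces $b\le2a$, so $u\in\cC$. Then
\eqref{eq:rsc} and \eqref{eq:key} give $\frac{\gamma_m}{2}\|u\|^2\le2\lambda a$, which
is the claim.

If instead $\|u\|\le h$, then $\|u\|\le\Psi\lambda/\mu$, and it is enough to see that
$\gamma_m\le2\mu$. Take a nonzero feasible $v\in\cC$, as in \eqref{eq:nonvac}. For a
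random batch, $D_m(v|\beta^*)$ is nonnegative, and it is at least
$\frac{\gamma_m}{2}\|v\|^2$ with probability at least $1/2$. Its mean is the
corresponding remainder of $Q$, by monotone convergence for the difference quotients
of a concave function. Condition~\ref{c:smooth} therefore gives
$\frac{\gamma_m}{4}\|v\|^2\le\EE D_m(v|\beta^*)\le\frac\mu2\|v\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call step $t$ \emph{bad} if $\beta^{(t-1)}\in\cB$ and batch $t$ violates
\eqref{eq:rsc} or \eqref{eq:stat} at $\beta^{(t-1)}$. That batch is independent of
$\beta^{(t-1)}$, so each step is bad with probability at most $\delta/T$. We work on
the event that no step is bad, which has probability at least $1-\delta$.

Put $c=5\Psi/\gamma_m$, so that the right side of \eqref{eq:main} equals $c\lambda_t$.
We show by induction that
\[
\|\beta^{(t)}-\beta^*\|\le c\lambda_t\le r.
\]
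This holds at $t=0$ by the choice of $\lambda_0$. Suppose it holds at $t-1$. Then
$c\lambda_t\le\frac34r+3c\overline\Delta=r$. Moreover $\beta=\beta^{(t-1)}$ lies in
$\cB$, and its value of $h$ satisfies
\[
\mu h\le\frac{\alpha\mu\tau}{\gamma}\,c\lambda_{t-1}
=\kappa^*\lambda_{t-1}\Psi\le(\lambda_t-3\Delta_m)\Psi .
\]
Lemma~\ref{lem:step} gives $\|\beta^{(t)}-\beta^*\|\le\frac45c\lambda_t$. This
completes the induction and proves both the theorem and Remark~\ref{rem:more}.
\end{proof}

\appendix

\section{Remarks about General Norms}

\subsection{The Splitting Identity Cannot Be Omitted}

The following example satisfies every hypothesis of Theorem~\ref{thm:main} except the
convention \eqref{eq:split}, and it violates the conclusion. On $\RR^2$ with the
standard inner product, take $\cR=\|\cdot\|_1$, $\cS=\Sb=\RR\times\{0\}$,
$\beta^*=(1,0)$ and
\[
\|u\|^2=u^\top Au:=(u_1+2u_2)^2+u_2^2/100 .
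\]
Let $\Omega=\RR^2$ and $Y\sim\cN(\beta^*,A^{-1})$, with a constant latent variable. Up
to a term free of $\beta'$, we have $Q_m(\beta'|\beta)=-\frac12\|\beta'-\bar y\|^2$,
where $\bar y$ is the sample mean. Thus $\gamma=\mu=\gamma_m=\Psi=1$, any $\tau>0$ is
admissible, and we may take $\Delta_m\to0$ as $m\to\infty$.

Choose $r=T=1$, $\beta^{(0)}=\beta^*$ and $\Delta=10^{-3}$. For small $\tau$ and large
$m$, the bound \eqref{eq:main} would read $\|\beta^{(1)}-\beta^*\|\le5\Delta$. However,
$u=(-0.201,\,0.1)$ satisfies $Au=-\Delta(1,1)$, and both coordinates of $\beta^*+u$
are positive. So $\beta^*+u$ is the penalized maximizer when $\bar y=\beta^*$. The
maximizer is continuous in $\bar y$, and hence $\|\beta^{(1)}-\beta^*\|$ tends in
probability to $\|u\|=\sqrt{101}\,\Delta>5\Delta$.

\subsection{The Population Contraction Factor}

Lemma~6.1 of \citet{yi2015} states, for every norm, that
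$\|\cM(\beta)-\beta^*\|\le(\tau/\gamma)\|\beta-\beta^*\|$. The factor should be
$\alpha\tau/\gamma$, which is what \eqref{eq:vi} gives. Indeed, multiplying the norm
by $\varepsilon$ changes neither $\tau$ nor the ratio of the two distances, but it
multiplies $\tau/\gamma$ by $\varepsilon^2$. The applications in that paper have
$\alpha=1$ and are unaffected. The proof in Section~\ref{sec:proof} does not need
$\cM$ to map $\cB$ into itself, and it covers every value of $\alpha$.

\end{document}
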